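# Tally: Personalized Federated Learning with Arbitrary Designs and a Randomly Corrupted Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that personalization protects federated learning even when most devices are malicious. We prove a guarantee of this kind that lets every device have its own, arbitrarily ill-conditioned features. We assume that each arriving device is benign with probability at least $\alpha>0$, that the server has trustworthy unlabeled features, and that attackers cannot see a device's labels before it participates. Our method, Tally, learns a shared quadratic regularizer by giving every device one vote, and runs in polynomial time.

For linear regression with noise variance $\sigma^2$ and $n$ samples per device, Tally's expected in-sample prediction error, averaged over devices, is at most $(1+o(1))\sigma^2/(\alpha n)$ as the network grows. When only second moments of the noise are assumed, this is optimal among all methods, up to a factor that tends to 2 as $\alpha\to0$. For bounded labels and no noise model at all, Tally's test error is within $O(1/(\alpha n))$ of the best clean global linear model after $\tilde O(d)$ devices, where $d$ is the dimension. The same bounds hold at once for every hidden minority of share at least $\alpha$ whose membership is independent of the features.

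## 1 Introduction

In a heterogeneous network, an unusual update may be an attack, or it may be the only evidence about a rare feature or a small group of users. Discarding it risks unfairness, and trusting it risks corruption. Li et al. (2021) proposed personalization as the way out. Their method, Ditto, fits one model per device and regularizes it toward a global model. In their experiments it remains accurate with as many as 80% of the devices corrupted.

Their theory covers much less. Every device has the same Gram matrix, a multiple of the identity, so no feature is rare. An attacker merely draws its parameter from a wider Gaussian. Later work allows arbitrary attacks, but efficient methods with fast rates have needed either an honest majority or well-conditioned features (Section 2).

There is a real obstacle when both are absent. No global model can be learned, and in fact no list of subexponentially many models need contain a good one (Proposition 1). So personalization cannot be justified by first finding a good global model.

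We show that a global *regularizer* can still be learned. Each device names one direction, and the server relaxes the penalty in that direction by a fixed fraction. The server also tightens the penalty slowly, using unlabeled features. No device is ever filtered out. Under the threat model of Definition 1, which assumes random corruption and trusted designs, our contributions are the following. All bounds are in expectation and averaged over devices.

- For convex losses with arbitrary, possibly singular curvature matrices, Tally asymptotically matches the training loss of any clean global model. It does so with $(1+o(1))/\alpha$ degrees of freedom per device (Theorem 1).
- In the hierarchical model used to analyze Ditto, now with arbitrary designs and arbitrary malicious messages, Tally matches an oracle that knows the population mean. The additive price is $(1+o(1))\sigma^2/(\alpha n)$ per sample (Theorem 2 and Corollary 1).
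- For least squares with bounded labels, we obtain an agnostic $O(1/(\alpha n))$ bound on excess test error (Theorem 3). These guarantees also protect hidden minorities (Corollary 3).
- The estimation bound is optimal within a factor of about 2 for small $\alpha$. For integer $1/\alpha$, its leading constant is exactly optimal among rules that are affine in the local labels, a class that includes Ditto with a preset regularization weight (Theorem 4).

To our knowledge, these are the first polynomial-time guarantees at rate $1/n$ that allow both arbitrary designs and a malicious majority.

## 2 Background & Related Work

We write $\|v\|_A^2=v^\top Av$. One device participates in each round $k=1,\dots,K$, and $\mathcal F_k$ denotes everything that happened before round $k$.

**Robustness in Federated Learning.** The *task* of device $k$ consists of a loss $F_k:\mathbb R^d\to\mathbb R$ and a *design* $A_k\succeq0$ such that $F_k-\frac12\|\cdot\|_{A_k}^2$ is convex. For least squares, $F_k(v)=\frac12\|X_kv-y_k\|^2$ and $A_k=X_k^\top X_k$.

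**Definition 1 (Threat model).**

1. *Arbitrary tasks.* The law of the task may depend on $\mathcal F_k$ in any way, subject to $\mathbb E\operatorname{tr}A_k\le L$.
2. *Random corruption.* Given $\mathcal F_k$ and the task, the device is benign with probability at least $\alpha$. Otherwise it sends an arbitrary message, chosen with full knowledge of the history and the task.
3. *Trusted designs.* The server receives a matrix $\hat A_k$ that has the same conditional law as $A_k$ given $\mathcal F_k$.

Condition 3 holds in three common situations:

- Attackers control labels and messages but not features, and $\hat A_k=A_k$.
- Attackers control everything on their devices, and the server draws $\hat A_k$ from public unlabeled data distributed like the benign designs.
- The design is a known constant, as in Li et al. (2021).

In every round we evaluate the model that the true task would produce. If corruption is independent of the task and the history, this is the expected performance of a benign device.

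Robust personalized or multi-task learning with an honest majority is studied by Duan and Wang (2023), Allouah et al. (2024), Tian et al. (2026) and Toso et al. (2026). Chen et al. (2021) allow arbitrary features with randomly located label corruptions. Our threat model follows theirs, but they need $\alpha>1/2$.

For $\alpha\le1/2$, the usual goal is a short list of models (Charikar et al., 2017). In regression this requires anti-concentrated features (Karmalkar et al., 2019). The closest efficient results are for batches. Das et al. (2023) handle batches of size $\tilde\Omega(1/\alpha)$ from a common, well-conditioned, hypercontractive feature distribution. Diakonikolas et al. (2025) handle smaller batches under stronger moment assumptions. These works tolerate a stronger adversary than ours and need no trusted features. We instead remove their assumptions on the features and, in Theorem 3, the linear noise model.

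**Fairness in Federated Learning.** Fairness is often measured by the worst loss over known groups (Mohri et al., 2019) or by the variance of the losses (Li et al., 2021). We address a different concern, that a defense may sacrifice a group which the server cannot tell apart from attackers.

**Definition 2 (Fairness).** A guarantee is *$\alpha$-fair* if it holds simultaneously for every hidden type of benign device whose share is at least $\alpha$, with each type compared against its own reference models.

**Personalized Federated Learning.** Learning a shared quadratic penalty is classical in multi-task learning (Argyriou et al., 2008). Efficient methods with fast rates are known for shared representations and for mixtures under isotropic sub-Gaussian features (Tripuraneni et al., 2021; Kong et al., 2020). Qiao (2018) studies the sample cost of personalized PAC learning with adversarial users. The nearest idea to ours is that of Charikar et al. (2017), who fit one parameter per data point inside a shared ellipsoid of small trace. We measure the ellipsoid by the degrees of freedom it leaves to each device, which removes the dependence on conditioning.

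## 3 Tally: Learning the Regularizer by Voting

We first give the objective and the solver. We then derive the statistical guarantees from a single theorem about the solver.

### 3.1 Tally Objective

The server holds a matrix $P_k\succ0$, and device $k$ computes

$$
v_k=\arg\min_v\; F_k(v)+\tfrac12\|v\|_{P_k}^2. \tag{Tally}
$$

The amount of freedom left to the device is measured by

$$
\mathrm{df}_k=\operatorname{tr}\big((P_k+A_k)^{-1}A_k\big).
$$

For least squares this is the usual number of degrees of freedom. Local training uses $\operatorname{rank}A_k$ of them.

**Intuition.** Ditto shrinks toward a point, and a malicious majority can move that point. Tally shrinks toward the ellipsoid $\{v:\|v\|_{P_k}\le1\}$. A message can only enlarge this ellipsoid, so it never pushes a good model out. Each message also adds only a bounded amount of log-volume, which limits the overfitting that attackers can cause.

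### 3.2 Tally Solver

Write $P:A=P-P(P+A)^{-1}P$ for the parallel sum of $P$ and $A$.

> **Algorithm 1 (Tally).** Input: $\alpha\in(0,1]$, $r\ge1$, $\beta\in(0,\frac12]$, $p>0$.
>
> Set $\eta=\alpha\beta/r$ and $P_1=pI$. For $k=1,\dots,K$:
>
> 1. The server sends $P_k$ to device $k$.
> 2. The device returns $m_k\in\mathbb R^d$. A benign device returns $m_k=v_k$.
> 3. The server sets
> $$P_{k+1}=P_k-\beta\,\frac{P_km_km_k^\top P_k}{\|m_k\|_{P_k}^2}+\eta\,(P_k:\hat A_k).$$
> The middle term is zero if $m_k=0$.

A round costs one local solve and $O(d^3)$ arithmetic operations at the server. Only the direction of $m_k$ matters, so scaling a malicious update has no effect.

The rank-one step has the form of space dilation (Shor, 1970) and of directional forgetting (Cao and Schwartz, 2000). Its normalization is that of Tyler (1987). Our analysis pairs it with the log-determinant potential of online regression (Vovk, 2001; Azoury and Warmuth, 2001).

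The parameter $r$ lets us compete with more than one global model. We treat the reference model $\theta_k$ as part of the task. The algorithm does not see it.

**Definition 3.** Reference models $\theta_1,\dots,\theta_K$ are *$r$-diverse* if there is a fixed $W\succeq0$ such that, almost surely,

$$
\theta_k\theta_k^\top\preceq rW
\qquad\text{and}\qquad
\mathbb E[\theta_k\theta_k^\top\mid\mathcal F_k,A_k]\succeq W .
$$

Any fixed global model $\theta$ is 1-diverse, with $W=\theta\theta^\top$. Two $r$-diverse examples are a uniform choice among $r$ cluster centers, and a shared representation $\theta_k=Uc_k$ with $c_k$ uniform on $\{\pm1\}^r$. In both, the draw must be independent of the design and the history.

All our upper bounds use the quantities

$$
D=d\log\Big(1+\frac{\eta KL}{pd}\Big),\qquad
\rho=\frac r\alpha\Big(1+2\beta+\frac{2D}{\beta K}\Big),\qquad
\gamma=\frac{r\,p\operatorname{tr}W}{\alpha\beta K}.
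$$

**Theorem 1.** *Under Definition 1, for all $r$-diverse reference models, Algorithm 1 satisfies*

$$
\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{df}_k\le\rho
\qquad\text{and}\qquad
\frac1K\sum_{k=1}^K\mathbb E\big[F_k(v_k)-F_k(\theta_k)\big]\le\frac\gamma2 .
$$

With $\beta=K^{-1/2}$ and everything else fixed, $\rho\to r/\alpha$ and $\gamma\to0$.

For a finite network, take $\beta=\frac12$ and $p=d/R^2$, where $R^2$ is any upper bound on $\operatorname{tr}W$. Then $\rho+\gamma=O(r/\alpha)$ as soon as $K\ge D+d$. The scales $L$ and $R$ enter only through the logarithm in $D$, and the smallest eigenvalues of the designs do not enter at all.

### 3.3 Analyzing the Fairness/Robustness Benefits of Tally

Throughout this section we assume Definition 1 and $r$-diverse reference models. The assumptions on the data are conditional on $\mathcal F_k$. This expresses that earlier attackers have not seen the data of device $k$.

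**Estimation.** We begin with unbiased gradient noise.

**Theorem 2.** *Suppose that some subgradient $\xi_k\in\partial F_k(\theta_k)$ satisfies*

$$
\mathbb E[\xi_k\mid\mathcal F_k,A_k,\theta_k]=0,
\qquad
\mathbb E[\xi_k\xi_k^\top\mid\mathcal F_k,A_k]\preceq\sigma^2A_k .
$$

*Then*

$$
\frac1K\sum_{k=1}^K\mathbb E\|v_k-\theta_k\|_{A_k}^2\le\sigma^2\rho+\gamma .
$$

For linear regression, the hypothesis holds if the noise has conditional mean zero and covariance at most $\sigma^2I$. The left side is then the prediction error summed over a device's samples, so dividing by $n$ gives the rate in the abstract.

Well-specified logistic regression with true logits in $[-B,B]$ is also covered. Extend the loss quadratically outside that interval, with curvature $\kappa=e^B/(1+e^B)^2$, and take $A_k=\kappa X_k^\top X_k$ and $\sigma^2=1/(4\kappa)$.

**Hierarchical Linear Regression.** Now let

$$
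y_k=X_kw_k+z_k,\qquad w_k=\theta_k+\zeta_k .
$$

Given $(\mathcal F_k,X_k,\theta_k)$, assume that $\zeta_k$ and $z_k$ are centered and uncorrelated, with known covariances $\tau^2I$ and $\sigma^2I$, where $\tau,\sigma>0$. Li et al. (2021) analyze the Gaussian case with constant $\theta_k$ and a common isotropic design.

Put $\lambda=\sigma^2/\tau^2$ and $N_k=I+X_kX_k^\top/\lambda$. We run Tally on the value of the Ditto objective, viewed as a function of its anchor $u$:

$$
F_k(u)=\min_w\ \tfrac12\|X_kw-y_k\|^2+\tfrac\lambda2\|w-u\|^2,
\qquad A_k=X_k^\top N_k^{-1}X_k .
$$

Let $\hat w_k$ be the minimizing $w$ at $u=v_k$.

**Corollary 1.** *In this model,*

$$
\frac1K\sum_k\mathbb E\|X_k(\hat w_k-w_k)\|^2
\le\frac1K\sum_k\sigma^2\,\mathbb E\operatorname{tr}(I-N_k^{-1})+\sigma^2\rho+\gamma .
$$

The first term is the risk of Ditto anchored at the true $\theta_k$. In the Gaussian case it is the Bayes risk given $\theta_k$, which no method can beat even on a clean network.

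**Test Error Without a Model.** Suppose device $k$ has its own distribution $\mathcal D_k$ on $\mathbb R^d\times[-B,B]$. Given $(\mathcal F_k,\mathcal D_k,\theta_k)$, it draws $n\ge2$ independent samples from $\mathcal D_k$ and runs Tally with the least-squares loss.

For prediction, the device solves (Tally) on its first $n-1$ samples and clips the output to $[-B,B]$. Call this predictor $h_k$. Let $\mathcal R_k$ denote mean squared error under $\mathcal D_k$.

**Theorem 3.** *In this setting,*

$$
\frac1K\sum_k\mathbb E\,\mathcal R_k(h_k)\le\frac1K\sum_k\mathbb E\,\mathcal R_k(\theta_k)+\frac{8B^2\rho+\gamma}{n}.
$$

With $r=1$, the bound holds against every global linear model. The labels need not be linear in the features, and the distributions $\mathcal D_k$ need not resemble one another. The bound becomes useful when $n$ exceeds a multiple of $1/\alpha$, whereas the corresponding bound for local training needs $n$ of order $d$.

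**Fixed Networks.** When the losses share a known curvature bound, the adversary may see all the data and choose whom to corrupt.

**Corollary 2.** *Consider a fixed network in which at least an $\alpha$ fraction of the devices are benign, with differentiable $\mu$-strongly convex losses for a known $\mu$. Let $w^*$ minimize their average loss, and let $\Gamma$ be the covariance of their gradients at $w^*$. The server samples devices uniformly with replacement and uses $\hat A_k=\mu I$ and $r=1$. Then, against an omniscient adversary,*

$$
\frac1K\sum_k\mathbb E\big[\|v_k-w^*\|^2\,\big|\,\text{device }k\text{ is benign}\big]
\le\frac{\|\Gamma\|_{\rm op}\,\rho}{\mu^2}+\frac\gamma\mu ,
$$

*where $L=\mu d$ and $W=w^*w^{*\top}$.*

**Minorities.** From the viewpoint of one group, all other groups can be treated as attackers.

**Corollary 3.** *Suppose each device has a hidden type, drawn independently of its design and of the history. Some types follow the protocol and the rest are malicious. Then Theorems 1–3 and Corollary 1 are $\alpha$-fair. Each holds, with expectations conditional on the type, for every benign type that has probability at least $\alpha$ and satisfies its hypotheses.*

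The types need not be separated from one another, and the server never clusters the devices.

## 4 Limits of Personalization

A *method* is any protocol in which a device's message and model depend only on its own data, the earlier messages, the trusted designs and independent randomness. We place no limit on computation or communication.

**Theorem 4.** *Let $r$ be an integer, let $J=\lfloor1/\alpha\rfloor$, and let $d\ge rJ$. Consider $A_k=I$ and $F_k(v)=\frac12\|v-y_k\|^2$ under the hypotheses of Theorem 2. Write $\mathcal E$ for the left side of that theorem. For every $K$:*

*(a) Every method has an instance, with $\operatorname{tr}W=\sigma^2(rJ+3)$, on which*
$$\mathcal E\ge\sigma^2(rJ-1)/2 .$$

*(b) Suppose $v_k$ is affine in $y_k$, with coefficients chosen before $y_k$ is seen. For every $R>0$ there is an instance with Gaussian noise and $\operatorname{tr}W=R^2$ on which*
$$\mathcal E\ge\sigma^2rJ\cdot\frac{R^2}{R^2+\sigma^2rJ}.$$

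*(c) Suppose $\theta_k\equiv\theta\sim\mathcal N(0,\sigma^2I)$ and the noise is $\mathcal N(0,\sigma^2I)$. There is an attack under which every method has, on average over $\theta$,*
$$\mathcal E\ge\frac{\sigma^2d\,\log(1+\alpha K/2)}{\alpha K}.$$

By (a), the limit $\sigma^2r/\alpha$ in Theorem 2 is optimal up to a factor that tends to 2 as $\alpha\to0$. That construction uses non-Gaussian noise. By (b), the constant is exact for affine rules when $1/\alpha$ is an integer.

In the setting of (c), taking $r=p=1$ and $\beta=\frac12$ gives $D=d\log(1+\alpha K/2)$. So the finite-network term is also necessary up to a constant, including its logarithm.

Finally, no comparable guarantee is possible for global models.

**Proposition 1.** *There is a noiseless regression problem with $\alpha=\frac12$ and a random common parameter $\theta\in\{\pm1\}^d$ with the following property. For any list of at most $e^{d/16}$ models computed by the server, with probability at least $1-e^{-d/16}$, every model in the list has mean squared prediction error at least $\frac14$ on benign devices.*

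## 5 Conclusion and Future Work

With random corruption and trusted designs, an honest majority and well-conditioned features can both be dispensed with. The price is about $1/\alpha$ degrees of freedom per device, and the same mechanism protects hidden minorities.

Several questions remain open. Our bounds concern expected averages, so they do not control the worst device or the variance of the losses. For heterogeneous designs, we do not know whether trusted features can be avoided in polynomial time. Under Gaussian noise, our lower bounds leave room for nonlinear rules to improve the dependence on $\alpha$. Tally also broadcasts a $d\times d$ matrix, and we have not evaluated it empirically.

## References

- Allouah, Y., El Mrini, A., Guerraoui, R., Gupta, N., and Pinot, R. Fine-tuning personalization in federated learning to mitigate adversarial clients. *NeurIPS*, 2024.
- Argyriou, A., Evgeniou, T., and Pontil, M. Convex multi-task feature learning. *Machine Learning*, 2008.
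- Azoury, K. and Warmuth, M. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- Cao, L. and Schwartz, H. A directional forgetting algorithm based on the decomposition of the information matrix. *Automatica*, 2000.
- Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. *STOC*, 2017.
- Chen, S., Koehler, F., Moitra, A., and Yau, M. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. *FOCS*, 2021.
- Das, A., Jain, A., Kong, W., and Sen, R. Efficient list-decodable regression using batches. *ICML*, 2023.
- Diakonikolas, I., Kane, D., Karmalkar, S., Liu, S., and Pittas, T. Batch list-decodable linear regression via higher moments. *ICML*, 2025.
- Duan, Y. and Wang, K. Adaptive and robust multi-task learning. *Annals of Statistics*, 2023.
- Forster, J. and Warmuth, M. Relative expected instantaneous loss bounds. *JCSS*, 2002.
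- Karmalkar, S., Klivans, A., and Kothari, P. List-decodable linear regression. *NeurIPS*, 2019.
- Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. Meta-learning for mixed linear regression. *ICML*, 2020.
- Li, T., Hu, S., Beirami, A., and Smith, V. Ditto: fair and robust federated learning through personalization. *ICML*, 2021.
- Mohri, M., Sivek, G., and Suresh, A. T. Agnostic federated learning. *ICML*, 2019.
- Qiao, M. Do outliers ruin collaboration? *ICML*, 2018.
- Shor, N. Z. Utilization of the operation of space dilatation in the minimization of convex functions. *Cybernetics*, 1970.
- Tian, Y., Li, M., and Avella Medina, M. Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.
- Toso, L. F., Anderson, J., Pinot, R., and Gupta, N. Byzantine-robust federated representation learning. arXiv:2609.36660, 2026.
- Tripuraneni, N., Jin, C., and Jordan, M. Provable meta-learning of linear representations. *ICML*, 2021.
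- Tyler, D. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 1987.
- Vovk, V. Competitive on-line statistics. *International Statistical Review*, 2001.

# Appendix

## A Analysis of the Tally Solver

Let $P\succ0$ and $A\succeq0$. The parallel sum also equals $A-A(P+A)^{-1}A$. Completing the square gives, for all $v$ and $\theta$,

$$
\|v\|_P^2+\|v-\theta\|_A^2=\|\theta\|_{P:A}^2+\|v-v^\circ\|_{P+A}^2,
\qquad v^\circ=(P+A)^{-1}A\theta. \tag{1}
$$

From (1) and the two formulas for $P:A$,

$$
0\preceq P:A\preceq P,\qquad P:A\preceq A,\qquad
\operatorname{tr}\big(P^{-1}(P:A)\big)=\operatorname{tr}\big((P+A)^{-1}A\big). \tag{2}
$$

**Lemma 1 (Progress from a benign vote).** *Let $F-\frac12\|\cdot\|_A^2$ be convex, and let $v$ minimize $F+\frac12\|\cdot\|_P^2$. For every $\theta$, with the convention $0/0=0$,*

$$
\frac{(\theta^\top Pv)^2}{\|v\|_P^2}-\|\theta\|_{P:A}^2
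\;\ge\;2\big(F(v)-F(\theta)\big)+\|v-v^\circ\|_{P+A}^2 .
$$

*Proof.* Optimality gives $-Pv\in\partial F(v)$. Therefore

$$
F(\theta)\ge F(v)-v^\top P(\theta-v)+\tfrac12\|\theta-v\|_A^2 .
$$

Rearranging,

$$
2\theta^\top Pv-\|v\|_P^2\ge2\big(F(v)-F(\theta)\big)+\|v\|_P^2+\|v-\theta\|_A^2 .
$$

The left side is at most $(\theta^\top Pv)^2/\|v\|_P^2$, including when $v=0$. Apply (1) to the right side. ∎

**Lemma 2 (Cost of any vote).** *For every message $m_k$, we have $P_{k+1}\succ0$ and*

$$
\log\det P_{k+1}-\log\det P_k\ge\log(1-\beta)+\log(1+\eta)\,\operatorname{tr}\big((P_k+\hat A_k)^{-1}\hat A_k\big).
$$

*Proof.* Write $P_{k+1}=Q+\eta S$, where

$$
S=P_k:\hat A_k,\qquad Q=P_k^{1/2}(I-\beta uu^\top)P_k^{1/2},
$$

and $u$ is a unit vector or zero. Then $0\prec Q\preceq P_k$ and $\det Q\ge(1-\beta)\det P_k$. Moreover,

$$
\frac{\det P_{k+1}}{\det Q}=\det\big(I+\eta S^{1/2}Q^{-1}S^{1/2}\big)\ge\det\big(I+\eta S^{1/2}P_k^{-1}S^{1/2}\big).
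$$

By (2), the eigenvalues of $S^{1/2}P_k^{-1}S^{1/2}$ lie in $[0,1]$ and sum to the trace in the statement. On $[0,1]$, concavity gives $\log(1+\eta x)\ge x\log(1+\eta)$. ∎

**Proof of Theorem 1.**

*Degrees of freedom.* By (2), $P_{K+1}\preceq pI+\eta\sum_k\hat A_k$. The AM–GM inequality for the eigenvalues, followed by Jensen's inequality, gives

$$
\mathbb E\log\det P_{K+1}-\log\det P_1\le D .
$$

The matrix $P_k$ is $\mathcal F_k$-measurable, and $\hat A_k$ has the same conditional law as $A_k$. So the trace in Lemma 2 has expectation $\mathbb E\,\mathrm{df}_k$. Summing that lemma over $k$,

$$
\log(1+\eta)\sum_k\mathbb E\,\mathrm{df}_k\le D-K\log(1-\beta).
$$

For $\beta\le\frac12$ and $\alpha/r\le1$,

$$
-\log(1-\beta)\le\beta+\beta^2,
\qquad
\log(1+\eta)\ge\frac\alpha r\log(1+\beta)\ge\frac\alpha r\cdot\frac{\beta}{1+\beta/2}.
$$

Hence

$$
\frac1K\sum_k\mathbb E\,\mathrm{df}_k\le\frac r\alpha\Big(1+\frac\beta2\Big)\Big(1+\beta+\frac D{\beta K}\Big)\le\rho .
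$$

*Training loss.* Define

$$
\Psi_k=\operatorname{tr}(P_kW),\qquad
V_k=\frac{(\theta_k^\top P_kv_k)^2}{\|v_k\|_{P_k}^2},\qquad
E_k=\|\theta_k\|_{P_k:A_k}^2 .
$$

These variables are nonnegative. They are also bounded, because $P_{k+1}\preceq(1+\eta)P_k$ and $V_k,E_k\le\|\theta_k\|_{P_k}^2\le r\Psi_k$. The update rule gives

$$
\Psi_{k+1}-\Psi_k=-\beta\,\frac{m_k^\top P_kWP_km_k}{\|m_k\|_{P_k}^2}+\eta\operatorname{tr}\big((P_k:\hat A_k)W\big).
$$

The fraction is nonnegative for every message. For a benign message it is at least $V_k/r$, since $W\succeq\theta_k\theta_k^\top/r$. The variable $V_k$ is determined by the history and the task. So condition 2 of Definition 1 shows that the first term has expectation at most $-(\alpha\beta/r)\,\mathbb EV_k=-\eta\,\mathbb EV_k$.

For the second term, condition 3 and Definition 3 give

$$
\mathbb E\operatorname{tr}\big((P_k:\hat A_k)W\big)=\mathbb E\operatorname{tr}\big((P_k:A_k)W\big)\le\mathbb EE_k .
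$$

Thus $\eta\,\mathbb E[V_k-E_k]\le\mathbb E[\Psi_k-\Psi_{k+1}]$. Sum over $k$, using $\Psi_{K+1}\ge0$ and $\Psi_1/\eta=K\gamma$. By Lemma 1,

$$
\sum_k\mathbb E\Big[2\big(F_k(v_k)-F_k(\theta_k)\big)+\|v_k-v_k^\circ\|_{P_k+A_k}^2\Big]\le K\gamma, \tag{3}
$$

where $v_k^\circ=(P_k+A_k)^{-1}A_k\theta_k$. Each integrand is bounded above, so the expectations are defined. Dropping the squared norm finishes the proof. ∎

## B Fairness and Robustness Guarantees

We omit the index $k$ when working within one round.

**Proof of Theorem 2.** The curvature assumption gives

$$
F(v)-F(\theta)\ge\xi^\top(v-\theta)+\tfrac12\|v-\theta\|_A^2 .
$$

Completing the square gives

$$
2\xi^\top(v-v^\circ)+\|v-v^\circ\|_{P+A}^2\ge-\|\xi\|_{(P+A)^{-1}}^2 .
$$

So the integrand in (3) is at least

$$
\|v-\theta\|_A^2-\|\xi\|_{(P+A)^{-1}}^2+2\xi^\top(v^\circ-\theta).
$$

The covariance assumption gives $\mathbb E\|\xi\|_{(P+A)^{-1}}^2\le\sigma^2\,\mathbb E\,\mathrm{df}$.

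Since $v^\circ-\theta=-(P+A)^{-1}P\theta$, the last term is at most $2\|\xi\|_{(P+A)^{-1}}\|\theta\|_P$ in absolute value, so it is integrable. It has mean zero, because $v^\circ-\theta$ is a function of $(P,A,\theta)$. Now combine (3) with the first bound of Theorem 1. ∎

**Proof of Corollary 1.** Solving the inner ridge problem gives

$$
F(u)=\tfrac12\|y-Xu\|_{N^{-1}}^2,\qquad y-X\hat w=N^{-1}(y-Xv).
$$

Condition on $(\mathcal F_k,X,\theta)$ and put $\varepsilon=y-X\theta=X\zeta+z$. This vector is centered, with covariance $\sigma^2N$. Hence $\xi=-X^\top N^{-1}\varepsilon$ is centered with covariance $\sigma^2A$, and Theorem 2 applies.

Next, decompose the error as

$$
X(\hat w-w)=(z-N^{-1}\varepsilon)+N^{-1}X(v-\theta).
$$

The first term is centered, and its expected squared norm is $\sigma^2\operatorname{tr}(I-N^{-1})$. It is uncorrelated with $\varepsilon$, because $\mathbb E[z\varepsilon^\top]=\sigma^2I=\mathbb E[N^{-1}\varepsilon\varepsilon^\top]$.

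The second term is affine in $\varepsilon$, so the cross term vanishes. Its squared norm is at most $\|v-\theta\|_A^2$, because $N^{-2}\preceq N^{-1}$. Theorem 2 bounds the average of this quantity. ∎

**Proof of Theorem 3.** We use a leave-one-out argument in the manner of Forster and Warmuth (2002). Let $v^{(-i)}$ solve (Tally) without sample $i$, and let

$$
\ell_i=x_i^\top(P+A)^{-1}x_i\in[0,1).
$$

Then $\sum_i\ell_i=\mathrm{df}$. The Sherman–Morrison formula gives

$$
y_i-x_i^\top v=(1-\ell_i)\big(y_i-x_i^\top v^{(-i)}\big).
$$

Let $s_i$ be the absolute error of the clipped prediction of $v^{(-i)}$ on sample $i$. Since $|y_i|\le B$, we have $s_i\le2B$ and $(1-\ell_i)s_i\le|y_i-x_i^\top v|$. Using $1-2\ell_i\le(1-\ell_i)^2$, we obtain

$$
s_i^2\le(y_i-x_i^\top v)^2+8B^2\ell_i .
$$

Summing over $i$ gives $\sum_is_i^2\le2F(v)+8B^2\,\mathrm{df}$.

Given $(\mathcal F_k,\mathcal D_k,\theta_k)$, the matrix $P$ is fixed and the samples are i.i.d. Therefore

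$$
\mathbb E\sum_is_i^2=n\,\mathbb E\,\mathcal R_k(h_k),
\qquad
2\,\mathbb EF(\theta)=n\,\mathbb E\,\mathcal R_k(\theta_k).
$$

Apply both bounds of Theorem 1. ∎

**Proof of Corollary 2.** If the sampled device is benign, let the task be its loss. Otherwise, for the analysis only, let the task be the loss of an independent, uniformly chosen benign device.

The task is then uniform over the benign devices. It is independent of the history and of whether the round is benign. With $A_k=\mu I$ and $\theta_k=w^*$, the gradient $\xi_k$ has conditional mean zero and conditional covariance $\Gamma$.

These statements use only the server's sampling randomness, so they hold even if the adversary knows every loss. Apply Theorem 2 with $\sigma^2=\|\Gamma\|_{\rm op}/\mu$, and divide by $\mu$. ∎

**Proof of Corollary 3.** Fix a benign type $c$ of probability at least $\alpha$. In every round of another type, regard the message as malicious. For the analysis, replace that round's task by a fresh draw from the conditional law of tasks given the history and type $c$.

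The resulting task has the type-$c$ law in every round, and it is conditionally independent of whether the actual type is $c$. Its design has the same conditional law as before, because types are independent of designs. So Definition 1 holds.

The run of the algorithm is unchanged and does not depend on the choice of $c$. The guarantees therefore hold for all such types at once. ∎

## C Lower Bounds

**Proof of Theorem 4.** In all three parts, each device is benign independently with probability exactly $\alpha$.

For (a) and (b), let $M=rJ$ and partition $\{1,\dots,M\}$ into $J$ groups of size $r$. Choose one group $g$ uniformly, once for the whole run. Each true task draws an index $j$ uniformly from $g$, and then draws $(\theta_k,y_k)$ from a law that depends only on $j$.

A malicious device draws its own index so that, after averaging over benign and malicious rounds, the index used is uniform on $\{1,\dots,M\}$. This is possible because $\alpha/r\le1/M$. It then follows the protocol on simulated data with that index.

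The messages are thus independent of $g$. Given the earlier messages, the index of the current true task is uniform on $\{1,\dots,M\}$. It suffices to bound the error on average over $g$.

*(a)* Let $a^2=\sigma^2M$. Given $j$, draw $i$ uniformly from $\{1,\dots,M\}$ and set

$$
y_k=a(e_j+e_i),\qquad\theta_k=a\Big(e_j+\frac1M\sum_{l\le M}e_l\Big).
$$

Given $j$, the noise $y_k-\theta_k$ is centered, with covariance at most $(a^2/M)I=\sigma^2I$. The reference models are uniform on $r$ points, so they are $r$-diverse, with $\operatorname{tr}W=a^2(1+3/M)=\sigma^2(M+3)$.

The observation reveals only the unordered pair $\{i,j\}$. With probability $1-1/M$ the two indices differ. In that case the posterior of $\theta_k$ is uniform on two points at squared distance $2a^2$. Every estimator therefore has expected squared error at least

$$
\Big(1-\frac1M\Big)\frac{a^2}2=\frac{\sigma^2(M-1)}2 .
$$

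*(b)* Let $\theta_k=\pm Re_j$ with a uniform sign, and let $y_k=\theta_k+\mathcal N(0,\sigma^2I)$. These models are $r$-diverse, with $W=(R^2/r)\sum_{j\in g}e_je_j^\top$.

Given the earlier messages, $\theta_k$ is centered, with covariance $(R^2/M)I$ on the first $M$ coordinates. The best affine estimator has risk

$$
M\cdot\frac{\sigma^2R^2/M}{\sigma^2+R^2/M}=\sigma^2M\cdot\frac{R^2}{R^2+\sigma^2M}.
$$

*(c)* Let malicious devices send a fixed message. Reveal to device $k$ the data of all earlier benign devices, whose number $n_k$ has mean $\alpha(k-1)$. The Bayes risk given these data and the device's own is $\sigma^2d/(2+n_k)$. By Jensen's inequality,

$$
\mathcal E\ge\frac1K\sum_{k=1}^K\frac{\sigma^2d}{2+\alpha(k-1)}
\ge\frac{\sigma^2d}K\int_0^K\frac{dx}{2+\alpha x}
=\frac{\sigma^2d\,\log(1+\alpha K/2)}{\alpha K}.\qquad∎
$$

**Proof of Proposition 1.** Let $\theta$ be uniform on $\{\pm1\}^d$. Each device has the feature $e_i$, for an independent uniform $i$, and the label $\theta_i$. A malicious device flips its label and then follows the protocol.

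Each label used is therefore a fair coin, and the server's view is independent of $\theta$. The mean squared prediction error of a model $w$ is $\|w-\theta\|^2/d$. This is at least the fraction of coordinates on which $w$ and $\theta$ differ in sign, counting zero as positive.

For fixed $w$, Hoeffding's inequality shows that this fraction is below $\frac14$ with probability at most $e^{-d/8}$. A union bound over the list finishes the proof. ∎
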